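\documentclass[a4paper,11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\tasks}{\mathcal{I}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\dev}{\operatorname{dev}}

\title{The Fair Aperiodic Assignment Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
One extra worker is known to suffice for dividing a periodic timetable fairly. We determine what extra workers achieve when the timetable is known in advance but does not repeat. Suppose that tasks have types, last at most $T$ time units, and overlap at most $L$ at a time, and that there are $q=L+k$ workers with $k\ge1$. We give a polynomial-time algorithm under which every worker ends within $\Oh(Tq/k)$ working time of an equal share of every type. This bound depends on neither the horizon nor the number of types, and it is tight up to a constant factor for all $L$ and $k$. For a bounded number of types, it can be kept at every moment. For any number of types, it can be kept at every moment at the cost of a factor $\Oh(\log(2q/k))$. Moreover, one extra worker suffices to divide all sufficiently frequent types exactly, so that the numbers of tasks per worker differ by at most one. The upper bounds extend to work rules of bounded memory that allow tasks to be omitted, such as travel times, rest times and caps on weekly hours.
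\end{abstract}

\section{Introduction}

A cyclic roster is fair because of its symmetry: all workers pass through the same sequence of tasks. Van Lieshout and van Rossum \cite{LR} showed that this symmetry is cheap. If at most $L$ periodic tasks are ever active together, then a single cycle with at most $L+1$ workers covers them all.

Actual timetables are seldom exactly periodic. Freight services, engineering works and holidays change the tasks from week to week. There is then no cycle to follow, but workers still expect equal shares of night work, of weekend work, and of each route. The question behind \cite{LR} therefore remains: how much fairness does a given number of extra workers buy?

We answer this question for arbitrary timetables. The governing quantity is the number of workers per spare worker. Unfairness can be bounded in terms of this ratio alone, however long the timetable runs and however many kinds of work are distinguished.

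\subsection{Problem Description}

Let $\tasks$ be a finite set of tasks, known in advance. Task $i$ has a start time $a_i\ge0$, a weight $c(i)\ge0$, and one of $d$ \emph{types}. We write $c(X)$ for the total weight of $X\subseteq\tasks$. The work rules say which sets of tasks one worker may perform. We call these sets \emph{legal}.

\begin{definition}\label{def:rules}
The work rules have \emph{memory $T$} if
\begin{enumerate}[a)]
\item every subset of a legal set is legal, and
\item $A\cup B$ is legal whenever $A$ and $B$ are legal and $a_j>a_i+T$ for all $i\in A$, $j\in B$.
\end{enumerate}
\end{definition}

In the \emph{basic model}, task $i$ is an open interval $(a_i,b_i)$ of length $c(i)\le T$, and a set is legal if its intervals are pairwise disjoint. Definition~\ref{def:rules} also covers a required travel or rest time between each pair of tasks, provided that a task and the time required after it together last at most $T$. It further covers upper limits on the work started in any window of length $T$. It does not cover lower limits.

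An \emph{instance} consists of tasks, work rules with memory $T$, and a partition of the tasks into $L\ge1$ legal sets, called \emph{lines}. The lines form a feasible schedule that may be very unfair. In the basic model we take $L$ to be the \emph{load}, the largest number of simultaneously active tasks; such lines are found by interval coloring \cite{GLL}.

The $r$-th \emph{slot} is the time interval $[(r-1)T,rT)$. The \emph{cell} $(\ell,r)$ consists of the tasks of line $\ell$ that start in slot $r$. Let $W$ be the largest weight of a cell. In the basic model $W\le2T$.

We employ $q=L+k$ workers, with $k\ge1$ unless stated otherwise, and put
\[
\lambda:=q/k .
\]
An \emph{assignment} is a partition of $\tasks$ into legal sets $A_1,\dots,A_q$. The \emph{deviation} of worker $w$ on a set $X\subseteq\tasks$ is
\[
\dev_w(X):=c(A_w\cap X)-c(X)/q .
\]

\begin{definition}
Let $\tasks_\tau(t)$ be the set of tasks of type $\tau$ that start before time $t$, and let $U(t):=\max_{w,\tau}|\dev_w(\tasks_\tau(t))|$. The \emph{final unfairness} of an assignment is $U(\infty)$, and its \emph{running unfairness} is $\sup_tU(t)$. The \emph{Fair Aperiodic Assignment Problem} asks for an assignment in which one of these quantities is small.
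\end{definition}

Throughout, all implied constants are absolute and logarithms have base 2. Polynomial time means polynomial in the input size and $q$. A run of empty slots can be treated as one slot, so we may assume that there are $\Oh(|\tasks|)$ slots. In the proofs of the upper bounds, and in the lemmas leading to them, we scale the weights so that every cell has weight at most 1.

\subsection{Background and Related Literature}

For periodic tasks, the bound $L+1$ is proved in \cite{LR}. The same bound is known for rotating register files \cite{ELM}. Gachet and Meunier \cite{GM} characterize the periodic instances that admit a \emph{balanced} assignment, in which the shares agree in the long run. Their assignments may be aperiodic, but their tasks repeat. The exact algorithm of \cite{LR} exchanges the remaining tasks of two idle workers. This patching operation goes back to Gilmore and Gomory \cite{GG}, and we use it as well.

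If tasks never conflict, each type can be divided separately, and bounded running unfairness is easy to obtain; see also the chairman assignment problem \cite{Tij}. Adams and Segal-Halevi \cite{AS} study fairness at all times when the same chores are redistributed every day. In both settings any worker can take any task. In ours, as few as $k+1$ workers are free when a task starts.

In the basic model, an assignment is a coloring of an interval graph. With unit weights and conflict degree $\Delta$, the strong coloring theorem of Haxell \cite{Hax} lets $3\Delta-1$ workers share every $3\Delta-1$ consecutive tasks of a type equally. Barman and Viswanathan \cite{BV} and Haviv \cite{Hav} obtain weighted guarantees with a number of workers that is again governed by $\Delta$. However, $\Delta$ can equal $2L-2$ even for tasks of equal length, so such results do not reach $L+1$ workers. Some cases of $L=2$ and $q=3$ are classical: paths with any number of types \cite{FS}, and large trees of small degree with one type \cite{BGuy}. Other results leave some tasks unassigned \cite{AM,Equ}.

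Our tools come from discrepancy theory. We use the linear-algebraic rounding of Beck and Fiala \cite{BF} and of B\'ar\'any and Grinberg \cite{BG}, a treatment of initial segments in the spirit of Bohus \cite{Boh}, and recursive splitting of colors as in Doerr and Srivastav \cite{DS}. Setting aside a small flexible structure to remove the last errors is the idea of the absorbing method \cite{RRS}.

\subsection{Main Contributions}

We prove four results. The upper bounds hold for all work rules with memory $T$ and are attained in polynomial time.

First, final unfairness $\Oh(\lambda W)$ is always achievable, for any number of types (Theorem~\ref{thm:final}). Second, this is optimal for all $L$ and $k$, already in the basic model with two types (Theorem~\ref{thm:lower}). Third, with unit weights, all types that have at least $Cq^{11}W$ tasks, for an absolute constant $C$, can be divided as evenly as divisibility permits (Theorem~\ref{thm:exact}). Taking $k=1$, the price of exact fairness for frequent types is thus still one worker. Fourth, running unfairness
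\[
\Oh\bigl(\lambda W\min\{d,\log2\lambda\}\bigr)
\]
is always achievable (Theorems~\ref{thm:final} and~\ref{thm:running}). Hence a fixed percentage of spare workers keeps everybody within $\Oh(W)$ of an equal share of every type at all times. We do not know whether the logarithm is needed when $d$ is large, and we have not optimized the constants.

\section{Rounding Random Choices}\label{sec:rounding}

We will design random assignments that are fair in expectation. This section shows how to fix the random choices with an error that does not grow with their number.

Let $Z_1,\dots,Z_N$ be independent random variables with finite ranges. Consider a random vector $Y=\sum_\alpha f_\alpha$, whose coordinates we call \emph{rows}. Each \emph{term} $f_\alpha$ is a nonnegative vector that depends on at most four variables.

\begin{definition}
The vector $Y$ has \emph{parameters $(\kappa,B)$} if
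\begin{enumerate}[a)]
\item the variables are colored with $\kappa$ colors so that no term depends on two variables of the same color, and
\item for every variable, the sum of $\max\|f_\alpha\|_1$ over the terms that depend on it is at most $B$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:round}
Let $Y$ have parameters $(\kappa,B)$. In each of the following cases, the stated values can be found in polynomial time.
\begin{enumerate}[(i)]
\item Let the rows be partitioned into ordered groups. There are values of the variables such that, in every group of $K$ rows, the sum of $Y$ over each initial segment is within $2\kappa B(1+\lceil\log K\rceil)$ of its expectation. In particular, a row that forms a group by itself is within $2\kappa B$ of its expectation.
\item Let the rows be pairs $(\tau,\rho)$ with $\tau\in\{1,\dots,d\}$ and $\rho\in\mathbb N$. Suppose that the terms depending on any one variable are supported on $g$ consecutive values of $\rho$. There are values of the variables such that each sum $\sum_{\rho'\le\rho}Y_{\tau,\rho'}$ is within $5\kappa Bdg$ of its expectation.
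\end{enumerate}
\end{lemma}

\begin{proof}
Fix the color classes one after another. Once the earlier classes are fixed, the expectation of $Y$ given the current class equals a constant plus $\sum_jv_j(Z_j)$, where $v_j\ge0$ and $\|v_j\|_1\le B$. The errors of the $\kappa$ stages add up. After scaling, it therefore suffices to treat $Y=\sum_jv_j(Z_j)$ with $\kappa=B=1$.

Start from $x_{jz}=\Pr[Z_j=z]$. We change $x$ until it is integral, and track the vector $\sum_{j,z}x_{jz}v_j(z)$. Variable $j$ is \emph{undecided} if some $x_{jz}$ is fractional, in which case at least two are. To \emph{protect} $e$ linear functions of $x$ means to move to a vertex of the polytope of all distributions that agree with $x$ on these functions and on the integral coordinates. If this vertex has $F$ fractional coordinates in $D$ undecided variables, then $F\le D+e$ and $D\le F/2$. Hence
\begin{equation}\label{eq:vertex}
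F\le2e\qquad\text{and}\qquad D\le e .
\end{equation}

(i) Pad a group of $K$ rows with zero rows to length $2^b$, where $b=\lceil\log K\rceil$. Build the complete binary tree whose nodes are the dyadic intervals of these rows. The \emph{mass} of a node is the sum of the entries of $v_j(z)$ over its rows and over all fractional coordinates $(j,z)$. A node is \emph{heavy} if its mass exceeds 2. Let $S_y$ be the current sum over the first $y$ rows. Each $y$ with $0<y<2^b$ is the point at which exactly one node is divided into its children.

In one step we protect the following sums in all trees: $S_{2^b}$ if the root is heavy, and $S_y$ if both children of the node divided at $y$ are heavy. The number of protected sums equals the number of minimal heavy nodes. These nodes are disjoint, and all rows together have mass at most the current number $F$ of fractional coordinates. So fewer than $F/2$ sums are protected, and the step decreases $F$ by \eqref{eq:vertex}. We repeat until $F=0$.

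Let $\omega_y$ be the difference between the largest and the smallest value of $S_y$ during the process. Once a node is not heavy, the sum over its rows varies by at most 2. Thus $\omega_0=0$ and $\omega_{2^b}\le2$. Now let the node $(y',y'']$ be divided at $y$. The sum $S_y$ is constant as long as both children are heavy. Afterwards, one of $S_y-S_{y'}$ and $S_{y''}-S_y$ varies by at most 2. Hence $\omega_y\le\max\{\omega_{y'},\omega_{y''}\}+2$. Each of $y',y''$ is $0$, $2^b$, or the division point of a proper ancestor, so $\omega_y\le2(b+1)$ by induction on the depth.

(ii) Put a variable in class $n$ if its $g$ values of $\rho$ begin in $((n-1)g,ng]$. Each class contributes to at most $2dg$ rows. Protect these contributions within each class. This causes no error and leaves at most $2dg$ undecided variables per class.

Next, go through the variables in order of class. After each one, consider only the variables seen so far, and protect their $d$ contributions to the totals $\sum_\rho Y_{\tau,\rho}$. At most $d$ of them remain undecided. At the end, decide the remaining variables arbitrarily.

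Fix $\tau$ and $\rho$. The classes with $(n+1)g\le\rho$ form an initial part of the order, and contribute their whole total to $\sum_{\rho'\le\rho}Y_{\tau,\rho'}$. After their last variable is processed this total is still exact, and it later changes by at most $d$. At most two further classes contribute, and they change the sum by at most $4dg$.
\end{proof}

\section{Fair Aperiodic Assignment}\label{sec:final}

This section determines the worst-case final unfairness. We start with the lower bound. We then use the spare workers to give everybody regular breaks, and use the breaks to mix the lines.

\subsection{Lower Bound}

\begin{theorem}\label{thm:lower}
For all $L,k\ge1$ there is an instance of the basic model with load $L$, at most two types and $W=T$, in which every assignment to $L+k$ workers has final unfairness at least $\lambda T/85$. For $k=0$ and $L\ge2$, the final unfairness can be forced to grow linearly with the horizon.
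\end{theorem}

\begin{proof}
Let $N=HL$ for a positive integer $H$, and take the tasks $(iT/L,\,iT/L+T)$ for $i=0,\dots,N-1$. Tasks $i<i'$ are disjoint exactly when $i'-i\ge L$. The load is $L$, and the residue classes modulo $L$ are the lines. A task has type A if its residue is less than $L/2$, and type B otherwise.

The \emph{drift} of a worker who performs tasks $i_1<\dots<i_n$ is $\sum_{j<n}(i_{j+1}-i_j-L)$, a sum of nonnegative numbers. Suppose that $q'$ workers perform a task. Their first tasks are distinct, and so are their last tasks, so the differences $i_n-i_1$ sum to at most $q'(N-q')$. The total drift is therefore at most
\[
q'(N-q')-L(N-q')\le kN .
\]
The tasks $i<L/4$ are the first tasks of at least $L/4$ distinct workers. One of these workers has drift at most $4kH$. If $4kH\le L/4$, this worker performs no task of type B, and the final unfairness is at least $H\lfloor L/2\rfloor T/q$.

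For $k=0$ this holds for every $H$. For $1\le k\le L/16$, take $H=\lfloor L/(16k)\rfloor$. Then $H\ge\lambda/34$ and $\lfloor L/2\rfloor/q\ge2/5$, which gives the bound. For $k>L/16$ we have $\lambda<17$. In that case take $H=1$ and instead let task 0 be the only task of type A. Its worker deviates by at least $T/2$.
\end{proof}

\subsection{Breaks and Patching}

Let $m:=\lceil L/k\rceil\le\lambda$. We divide the slots into consecutive \emph{rounds} of $10m$ slots, numbered from 1, adding empty slots at the end if necessary.

\begin{definition}
A \emph{roster} has one \emph{entry} for each slot $r$. The entry is either \emph{off}, or it names a line $\ell$ and contains a possibly empty subset of cell $(\ell,r)$. Two consecutive entries that are not off must name the same line. A \emph{break} is a boundary between two consecutive slots of the same round in which the roster is off. A \emph{plan} consists of $q$ rosters that together contain every task exactly once.
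\end{definition}

Each maximal run of entries that are not off contains a subset of one line, and different runs are separated by a full slot. By Definition~\ref{def:rules}, the tasks of a roster are legal, so every plan is an assignment.

\begin{observation}\label{obs:patch}
If one of two rosters has a break at some boundary, then exchanging all their entries after this boundary again gives two rosters.
\end{observation}

Indeed, each new roster is off on one side of the boundary. We call this exchange a \emph{patch}. The next lemma provides the breaks. It also allows some cells to be staffed twice, which we will need in Section~\ref{sec:exact}.

\begin{lemma}\label{lem:initial}
Let $\mathcal S$ be a set of cells, called \emph{shared}, with at most one in any two consecutive rounds. There is a plan in which every roster has a break in every round, and every shared cell has two entries: a \emph{holder}, which contains all its tasks, and a \emph{helper}, which names its line and is empty.
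\end{lemma}

\begin{proof}
Start with $L$ main rosters, each following one line, and $k$ relief rosters that are always off. Distribute the lines among the relief rosters, at most $m$ to each. Cut every round into $m$ blocks of ten slots. In each block choose the first or the last five slots, so that no chosen slot contains a shared cell.

In block $j$ of every round, each relief roster takes over its $j$-th line, if it has one, during the second and third chosen slots. The main roster of that line is off in these slots, which gives its break. The relief roster is off in the first, fourth and fifth chosen slots, so it remains a roster and has a break too.

Finally, give all helper entries to the first relief roster. It is off in the slot of each shared cell and in both adjacent slots, so this is allowed. The holders lie in the main rosters.
\end{proof}

A \emph{team} is a set of rosters. We now describe a random operation that extracts a team of $p$ rosters from a team of $np$ rosters, where $n\ge2$. It uses the rounds $\rho_1<\rho_2<\cdots$ of one residue class modulo some $g$, and requires all rosters of the team to have a break in each of these rounds.

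\begin{definition}\label{def:split}
A \emph{split} divides the team arbitrarily into $p$ \emph{bunches} of $n$ rosters. In each bunch it draws independent, uniformly random rosters $Z_0,Z_1,\dots$ of that bunch. One new roster begins by following $Z_0$. In round $\rho_i$ it changes from $Z_{i-1}$ to $Z_i$, at the earliest break that either of these two has in that round. The change is a patch with the roster that is then following $Z_i$; nothing happens if $Z_{i-1}=Z_i$. The $p$ rosters obtained in this way form the \emph{extracted} team, and the others form the \emph{remaining} team.
\end{definition}

\begin{lemma}\label{lem:split}
In a split, each entry of the team is extracted with probability exactly $1/n$. For two distinct entries of the team in the same slot, the probability that the first is extracted and the second is not is at least $1/(2n)$. The probability that neither is extracted is at least $1-2/n$.
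\end{lemma}

\begin{proof}
Consider the entry of roster $y$ in slot $r$. The first claim is clear unless $r$ lies in some round $\rho_i$. In that case, let $\beta(y,y')$ be the earliest break of $y$ or $y'$ in this round. The entry is extracted if $Z_{i-1}=y$ and $r$ comes before $\beta(y,Z_i)$, or if $Z_i=y$ and $r$ comes after $\beta(Z_{i-1},y)$. These events are disjoint. As $\beta$ is symmetric, their total probability is
\[
\frac1{n^2}\sum_{y'}\Bigl(\mathbf 1[r\text{ before }\beta(y,y')]+\mathbf 1[r\text{ after }\beta(y,y')]\Bigr)=\frac1n .
\]
Two entries of one bunch in the same slot are never both extracted, and different bunches are independent. So the second probability is $1/n$ or $(1-1/n)/n$. The last claim is a union bound.
\end{proof}

\subsection{Split-and-Patch}

We split repeatedly until every team is a single roster. Each roster goes through about $\log q$ splits, and each of them needs its own breaks. Giving all splits the same number of rounds would cost a factor $\log q$. We avoid this by letting large teams patch rarely, since their errors are shared among many workers.

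For $j\ge0$ write $j=4i+e$ with $0\le e\le3$, and let $g_j:=2^{i+4}\le16\cdot2^{j/4}$. For $\varphi\in\{0,1\}$ define the set of rounds
\[
\mathcal R(j,\varphi):=\{\rho:\rho\equiv2^i(4e+2\varphi+1)\pmod{g_j}\}.
\]
These sets are pairwise disjoint: $2^i$ is the largest power of two dividing $\rho$, and $\rho/2^i$ modulo 16 determines $e$ and $\varphi$.

\begin{algorithm}[htbp]
\caption{\textsc{Split-and-Patch}}\label{alg:split}
\begin{algorithmic}[1]
\STATE Build the plan of Lemma~\ref{lem:initial}; its $q$ rosters form one team, the \emph{pool}
\STATE $h\gets\lfloor\log q\rfloor$
\FOR{$j=0,\dots,h-1$}
\IF{$2^j$ occurs in the binary expansion of $q$}
\STATE Extract a team of size $2^j$ from the pool, using the rounds $\mathcal R(j,0)$
\ENDIF
\ENDFOR
\FOR{$j=h-1,\dots,0$}
\STATE Split each team of size $2^{j+1}$ into two halves, using the rounds $\mathcal R(j,1)$
\ENDFOR
\STATE \textbf{return} the resulting plan
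\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:split} performs $q-1$ splits, one at a time, and they are all well defined. In the first loop, the size of the pool is $2^jn$ with $n$ odd and $n\ge3$; after this loop it is $2^h$. In a round that it does not use, a split only permutes whole rounds among the rosters. The splits leading to any one team use disjoint sets of rounds, so the required breaks are still present.

The random choices of each split will be fixed by Lemma~\ref{lem:round} before the next split starts. The errors then accumulate as follows.

\begin{lemma}\label{lem:accumulate}
Let $X\subseteq\tasks$. Suppose that in every split with $p=2^j$, the weight of $X$ in the extracted team is within $Eg_j^2$ of its expectation. Then $|\dev_w(X)|=\Oh(E)$ for every worker $w$.
\end{lemma}

\begin{proof}
Follow the teams that lead to $w$, and consider their weight of $X$ per roster. This average starts at $c(X)/q$ and ends at $c(A_w\cap X)$. By Lemma~\ref{lem:split}, a split preserves it in expectation in both new teams. Both have at least $2^j$ rosters, so the average changes by at most $Eg_j^2/2^j\le256E\cdot2^{-j/2}$. Each $j$ occurs at most twice, and the series converges.
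\end{proof}

\begin{theorem}\label{thm:final}
For every instance and every $k\ge1$, one can find in polynomial time
\begin{enumerate}[(i)]
\item an assignment with final unfairness $\Oh(\lambda W)$, and
\item an assignment with running unfairness $\Oh(d\lambda W)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Run \textsc{Split-and-Patch} with $\mathcal S=\emptyset$. Consider a split, and write $g=g_j$. Introduce one term for each bunch and slot, which records by type the weight of the extracted entry. This term has norm at most 1 and depends only on one variable or two consecutive variables of its bunch. Each variable affects at most $g+1$ consecutive rounds. Coloring $Z_i$ by the parity of $i$ gives parameters $(2,20mg)$.

For (i), let every type be a group by itself. Lemma~\ref{lem:round}(i) gives error $\Oh(mg)$ for each type, and Lemma~\ref{lem:accumulate} gives deviation $\Oh(m)$.

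For (ii), record the weights by type and round. Lemma~\ref{lem:round}(ii) gives error $\Oh(dmg^2)$ for each set $\tasks_\tau(t)$ for which $t$ is the end of a round. Lemma~\ref{lem:accumulate} gives deviation $\Oh(dm)$ on these sets. Within a round, a deviation changes by at most $10m$.
\end{proof}

\section{Exact Fairness}\label{sec:exact}

A patch moves many tasks of different types together. To remove the remaining errors we need to move single tasks. We call a task \emph{movable from $u$ to $v$} if it lies in a shared cell whose holder belongs to worker $u$ and whose helper belongs to worker $v$. Moving any set of tasks from holders to helpers again gives a plan.

\subsection{Movable Tasks}

We show that \textsc{Split-and-Patch} can leave movable tasks between most pairs of workers, within every sufficiently heavy set of a given partition.

\begin{lemma}\label{lem:movable}
Let the tasks be partitioned into \emph{pieces}, and the pieces into ordered \emph{groups} of at most $K$ pieces. One can find in polynomial time a plan, and a partition of the workers into \emph{parts} of size at most $q/2$, such that:
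\begin{enumerate}[(i)]
\item every deviation on the union of an initial segment of a group is $\Oh(\lambda\log2K)$;
\item for every group $G$ and all workers $u,v$ in different parts, the tasks of $G$ that are movable from $u$ to $v$ have weight at least $c(G)/(40q^8)-\Oh(q^3)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first choose the shared cells. Independently, each round proposes nothing with probability $1/2$, and otherwise proposes one of its $10mL$ cells uniformly at random. A proposed cell is shared unless the preceding round also made a proposal. Each cell is shared with probability at least $1/(40mL)\ge1/(40q^2)$. The vector of shared weights of the groups has parameters $(2,2)$. By Lemma~\ref{lem:round}(i), we can choose $\mathcal S$ so that every group $G$ has weight at least $c(G)/(40q^2)-8$ in shared cells.

Now run \textsc{Split-and-Patch}. For teams $P$ and $Q$, possibly equal, let $\mu_G(P,Q)$ be the weight of $G$ in shared cells with holder in $P$ and helper in $Q$. In each split we use two kinds of terms.

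The first kind is as in Theorem~\ref{thm:final}, with one row for each piece, grouped as given. The second kind has one term for each shared cell. It records the contribution of that cell to the numbers $\mu_G(P,Q)$ for the teams after the split. Each of these numbers is a row that forms a group by itself. A term of the second kind has norm at most 1, and depends on at most two variables from each of at most two bunches.

A variable affects at most $g+1$ rounds, and hence at most $g+1$ shared cells. It therefore shares terms with at most $2+3(g+1)$ other variables. Greedy coloring gives parameters $(\Oh(g),\Oh(mg))$. By Lemma~\ref{lem:round}(i), the error is $\Oh(mg^2\log2K)$ on initial segments, and (i) follows from Lemma~\ref{lem:accumulate}. The error on each $\mu_G(P,Q)$ is $\Oh(mg^2)=\Oh(q^2)$.

As parts we take the teams extracted in the first loop and the two halves of the final pool. Each has size at most $2^{h-1}\le q/2$. Let $u$ and $v$ lie in different parts, and follow $\mu_G(P,Q)$ for the teams $P$ and $Q$ that lead to $u$ and $v$. Lemma~\ref{lem:split} bounds the factor by which each split multiplies this quantity in expectation.
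\begin{itemize}
\item At first $P=Q$ is the pool. It stays so during at most $h$ splits, all with $n\ge3$. Their factors multiply to at least $3^{-h}\ge q^{-2}$.
\item The split that separates $P$ from $Q$ has factor at least $1/(2q)\ge q^{-2}$.
\item A later split that replaces $P$ by $P'$ has factor $|P'|/|P|$, and likewise for $Q$. These factors multiply to at least $q^{-2}$.
\end{itemize}
Other splits do not change the quantity. All factors are at most 1, and there are fewer than $q$ splits, so the rounding errors add up to $\Oh(q^3)$. This proves (ii).
\end{proof}

\subsection{Transfers}

\begin{lemma}\label{lem:transfer}
There is an absolute constant $C_0$ such that the plan of Lemma~\ref{lem:movable} has the following property. Let $e_1,\dots,e_q\in[-E,E]$ have sum zero, and let $G$ be a group with $c(G)\ge C_0(q^{11}+q^8E)$. Then one can move a fraction of each movable task of $G$ so that every worker $u$ loses net weight exactly $e_u$, gives away weight at most $10E$, and receives weight at most $10E$.
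\end{lemma}

\begin{proof}
Let $\bar e_P$ be the mean of $e$ on part $P$. For $u\in P$ and $v\in Q$ with $P\ne Q$, put
\[
f(u,v):=\frac{e_u-\bar e_P}{q-|P|}-\frac{e_v-\bar e_Q}{q-|Q|}+\frac{\bar e_P-\bar e_Q}{q}.
\]
Then $f(v,u)=-f(u,v)$, and $|f(u,v)|\le10E/q$ because the parts have size at most $q/2$. Summed over all $v\notin P$, the three fractions give $e_u-\bar e_P$, $0$ and $\bar e_P$. Hence $\sum_{v\notin P}f(u,v)=e_u$. For each pair with $f(u,v)>0$, move this weight from $u$ to $v$. By Lemma~\ref{lem:movable}(ii), enough weight is movable if $C_0$ is large.
\end{proof}

\begin{theorem}\label{thm:exact}
There is an absolute constant $C$ with the following property. Let $k\ge1$, and let all tasks have weight 1, so that $W$ is the largest number of tasks in a cell. One can find in polynomial time an assignment with final unfairness $\Oh(\lambda W)$ in which, for every type with $N\ge Cq^{11}W$ tasks, each worker performs $\lfloor N/q\rfloor$ or $\lceil N/q\rceil$ of them.
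\end{theorem}

\begin{proof}
Scale the weights by $1/W$. Apply Lemma~\ref{lem:movable} with every type as one piece and one group. All deviations are $\Oh(\lambda)=\Oh(q)$. A type with $N\ge Cq^{11}W$ tasks has weight at least $Cq^{11}$, so Lemma~\ref{lem:transfer} applies to its deviations if $C$ is large. It gives a fractional assignment in which every worker has exactly $N/q$ tasks of this type, and only movable tasks are divided, each between its holder and its helper. By the integrality of bipartite flows, there is an integral assignment on the same support in which every worker has $\lfloor N/q\rfloor$ or $\lceil N/q\rceil$ tasks. Different types can be treated independently.
\end{proof}

By Theorem~\ref{thm:lower}, neither the extra worker nor some lower bound on $N$ can be dropped.

\section{Running versus Final Unfairness}\label{sec:running}

Theorem~\ref{thm:final}(ii) deteriorates with the number of types. Applying Theorem~\ref{thm:final}(i) to successive stretches of time does not help, because the errors of the stretches add up. In this section we use transfers to cancel these errors as they arise. Each type has its own stretches, which depend on how often it occurs.

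\begin{definition}
The \emph{$K$-grouping} orders the tasks of each type by start time, and cuts them greedily into pieces of weight in $[1,2)$; the last piece may be lighter. Every $K$ consecutive pieces form a group; the last group may have fewer. A group is \emph{full} if it is not the last one of its type.
\end{definition}

A full group has weight at least $K$. Every set $\tasks_\tau(t)$ consists of some first full groups of its type, an initial segment of the next group, and a remainder of weight less than 2.

\begin{lemma}\label{lem:logq}
An assignment with running unfairness $\Oh(\lambda\log q)$ can be found in polynomial time.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:movable} to the $K$-grouping with $K=C_1q^{12}$. Let $E=\Oh(\lambda\log2K)$ be the bound in part (i) of that lemma. Since $\lambda\le q$, we can choose the absolute constant $C_1$ so that $K\ge C_0(q^{11}+q^8(E+8))$.

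Process the full groups of each type in order. We maintain that all deviations on the union of the processed groups are at most 8 in absolute value. Let $G$ be the next full group, and let $e_u$ be the deviation of worker $u$ on the union of $G$ and the earlier groups. These numbers sum to zero and satisfy $|e_u|\le E+8$, so Lemma~\ref{lem:transfer} applies.

Regard its fractions as independent probabilities of moving the tasks. Take two rows for each worker, the weight given away and the weight received. The parameters are $(1,2)$, so Lemma~\ref{lem:round}(i) chooses the moves with error at most 4 in each row. This restores the invariant. Moreover, each worker gives away and receives weight at most $10(E+8)+4$ within $G$.

On any set $\tasks_\tau(t)$, the deviation is therefore at most $8+E+2+10(E+8)+4=\Oh(\lambda\log q)$ in absolute value.
\end{proof}

It remains to replace $\log q$ by $\log2\lambda$. To do so, we first divide a large workforce into departments of size $\Oh(\lambda^2)$, each with its own spare workers.

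\begin{lemma}\label{lem:divide}
Let $s\ge2$ be an integer and let $\theta\in[1/3,2/3]$. An instance with $L\le s$ lines can be divided in polynomial time into two instances, with at most $\theta L+14\sqrt s$ and $(1-\theta)L+14\sqrt s$ lines and with cells of weight at most 1, so that the first contains weight $\theta\,c(\tasks_\tau(t))\pm\Oh(\sqrt s\log s)$ of every set $\tasks_\tau(t)$.
\end{lemma}

\begin{proof}
Let $g=\lceil\sqrt s\rceil$, and take the $K$-grouping with $K=C_2s^2$ for a large absolute constant $C_2$. We \emph{reserve} one cell in every slot. Rounding the uniformly random choice by Lemma~\ref{lem:round}(i), we ensure that every full group has weight at least $K/s-2$ in reserved cells.

Call a cell $(\ell,r)$, and its tasks, \emph{loose} if it is reserved or if $r\equiv\ell\pmod g$. Each slot has at most $g+1$ loose cells. Any set of loose tasks thus fits into $2(g+1)$ rosters, using separate rosters for odd and even slots.

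Let $L_o$ be the number of lines $\ell\equiv o\pmod g$. A \emph{window} for residue $o$ is a maximal run of slots $r\not\equiv o\pmod g$. In each window, each of these $L_o$ lines has a possibly empty \emph{stint}, consisting of its tasks that are not loose. A stint has weight at most $g$. Consecutive windows are separated by a slot, so one roster can hold one stint from every window for $o$.

Send each stint and each loose task to the first instance independently with probability $\theta$. We take one row for each piece, grouped as in the $K$-grouping. We add two kinds of single rows: for each residue and window, $g$ times the number of stints sent; and for each group, the loose weight sent. The parameters are $(1,2g)$. Fix the choices by Lemma~\ref{lem:round}(i). The error is at most $E:=4g(1+\lceil\log K\rceil)$ on initial segments, and at most $4g$ on single rows.

In each window for $o$, the first instance now has $\theta L_o\pm4$ stints. Whatever loose tasks it receives, it fits into $\theta L+4g+2(g+1)\le\theta L+14\sqrt s$ rosters, which we take as its lines. The same holds for the second instance with $1-\theta$.

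Both instances contain loose weight at least $(K/s-2)/3-4g$ of every full group. This exceeds $E+1$ if $C_2$ is large. Process the full groups of each type in order, maintaining that the error on their union is at most 1 in absolute value. Adding the next group raises this error to at most $E+1$. Move loose tasks of that group, one at a time, out of the instance that has too much, until the error is at most 1 again. As tasks have weight at most 1, the weight moved is at most $E+1$. The error on every set $\tasks_\tau(t)$ is then at most $2E+4$.
\end{proof}

\begin{theorem}\label{thm:running}
For every instance, with any number of types, and every $k\ge1$, an assignment with running unfairness $\Oh(\lambda W\log2\lambda)$ can be found in polynomial time.
\end{theorem}

\begin{proof}
A \emph{department} is an instance together with a number $s$ of workers. We start with the given instance and $s=q$, so there are $1-1/\lambda$ lines per worker. Let $s_0:=(460\lambda)^2$. As long as a department has $s>s_0$ workers, divide it by Lemma~\ref{lem:divide} with $\theta=\lfloor s/2\rfloor/s$. The two new departments receive $\lfloor s/2\rfloor$ and $\lceil s/2\rceil$ workers.

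Each new department has between $s/3$ and $2s/3$ workers, so the number of lines per worker grows by at most $42/\sqrt s$. Along any chain of divisions, the total growth is at most
\[
\frac{42}{\sqrt{s_0}}\sum_{i\ge0}(2/3)^{i/2}\le\frac{230}{\sqrt{s_0}}=\frac1{2\lambda}.
\]
By induction, every department has at most $1-1/(2\lambda)$ lines per worker. In particular, Lemma~\ref{lem:divide} always applies.

A division changes the weight of $\tasks_\tau(t)$ per worker by $\Oh(\log s/\sqrt s)$. Along a chain, these changes sum to $\Oh(1)$. A final department has at most $s_0$ workers, of whom a fraction of at least $1/(2\lambda)$ is spare. Lemma~\ref{lem:logq} assigns its tasks with running unfairness $\Oh(\lambda\log s_0)=\Oh(\lambda\log2\lambda)$. Adding the two errors proves the theorem.
\end{proof}

As the bounds do not depend on the horizon, they carry over to timetables that never end.

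\begin{corollary}\label{cor:infinite}
Consider an infinite timetable in the basic model, with load $L$, durations at most $T$, and finitely many tasks starting before any given time. For every $k\ge1$, there is an assignment to $L+k$ workers with running unfairness $\Oh(\lambda T\min\{d,\log2\lambda\})$. The number of types $d$ may be infinite.
\end{corollary}

\begin{proof}
For each positive integer $N$, consider the assignments of the tasks starting before time $N$ that satisfy the bound. By Theorems~\ref{thm:final} and~\ref{thm:running}, they form a nonempty finite set. Restricting such an assignment to a smaller $N$ preserves the bound. K\H{o}nig's lemma gives an assignment of all tasks.
\end{proof}

In particular, with $L+1$ workers, each worker's share of every type of infinite total duration tends to $1/(L+1)$. One extra worker therefore yields the analogue of a balanced assignment \cite{GM} for every such timetable, periodic or not, and by Theorem~\ref{thm:lower} bounded unfairness is impossible in general without that worker.

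\end{document}
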